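# A MASK, NOT A CLOCK: EXACT SCANS ON A STATIC DYADIC SUPPORT COST A FACTOR OF TWO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Dyadic Scan Transformer computes prefix products in $\lceil\log_2 n\rceil$ iterations because an external clock tells each token which power-of-two offset to read. We ask what happens when all these offsets are open at once and nothing distinguishes them. For every finite monoid, we construct one weight-shared block that computes all prefix products in $2\lceil\log_2 n\rceil+5$ iterations. It has no positional encoding and no loop index, and it projects onto a fixed finite codebook with a length-independent margin. A token therefore cannot store its own position or the iteration number. We also prove that every model on this mask whose scores ignore offsets, and whose margin and Lipschitz constant are fixed, needs $2\log_2 n-O(1)$ iterations for parity, carry, and every nontrivial group. The optimal depth is thus determined up to an additive constant. Under the same margin condition, dense causal attention needs $\Omega(n)$ iterations for parity, even with a clipped dyadic bias.

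## 1 INTRODUCTION

A token that reports the parity of its prefix must count each earlier bit an odd number of times. Parallel scan arranges this with a schedule: in round $t$, merge with the summary held $2^t$ positions back (Kogge & Stone, 1973). The Dyadic Scan Transformer (DST; Anonymous, 2027) builds that schedule into its attention mask. Its states can then be projected onto a finite codebook, and positive projection margins certify correctness at every length. The same paper also trains models that see all power-of-two offsets together, and these fail to extrapolate (its Appendix J). We ask whether a projected model can generate the schedule for itself, and how many iterations this costs.

There is reason to doubt that it can. A token has about $\log_2 n$ indistinguishable neighbors and must select a different one in each round. Naming a neighbor or a round takes about $\log_2\log_2 n$ bits, and a codeword holds only a constant number.

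**The intuition: store position in time.** The first token is recognizable because it has no neighbors. Signals spreading from it can start all positions in $[2^s,2^{s+1})$ simultaneously, at time $s+O(1)$. Each position then receives its binary address one bit per iteration, and two consecutive bits identify its current scan partner. One distant neighbor runs on an earlier schedule and can be mistaken for that partner. The position recognizes this neighbor by simulating it. Synchronization and scan each take $\log_2 n$ iterations. On suitable inputs the two phases cannot overlap, because a changed token is invisible to its readers until signals from the start have almost reached it.

**Contributions and scope.** First, we simulate any finite DST merge table with one static mask and a constant number of bits per token (Theorem 1). Second, we prove a lower bound that matches up to an additive constant (Theorem 2). Third, we show that dense attention is exponentially slower under the same margin condition, and we find the score scale that softmax requires (Theorem 3, Proposition 1). The results concern representation and make no claim about training.

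## 2 THE STATIC MASK AND THE PROJECTED MODEL

**What a token can read.** Tokens occupy positions $0,\dots,n-1$, and a separate sentinel (BOS) has a fixed state. The *level* $\ell(i)$ is the number of binary digits of $i$, with $\ell(0)=0$. Thus $\ell(n-1)=\lceil\log_2 n\rceil$. The *neighbors* of $i$ are

$$N(i)=\{\,i-2^k : 0\le k<\ell(i)\,\}.$$

The *static dyadic mask* gives position $i$ the support $N(i)\cup\{i,\mathrm{BOS}\}$ in every iteration.

**The computation to be reproduced.** Let $V$ be a finite set with a binary operation $\circ$. On inputs $x_i\in V$, the DST recurrence is

$$v_i^0=x_i,\qquad v_i^{t+1}=\begin{cases}v_{i-2^t}^t\circ v_i^t,& t<\ell(i),\\ v_i^t,& t\ge \ell(i).\end{cases}\tag{1}$$

When $V$ is a monoid, $v_i^{\ell(i)}=x_0\circ\cdots\circ x_i$.

**Offset-blind models.** The initial state of a token depends only on its input. One iteration applies an attention layer, a positionwise network, and nearest-codeword projection. Attention scores depend only on the states of the query and the key. The next state of $i$ is therefore determined by its current state and its *histogram* $m$, where $m(r)$ counts the neighbors in state $r$. Outputs are decoded from the token's own state. "Time $\tau$" refers to the states after $\tau$ iterations.

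**Margins and stability.** For an integer $K\ge1$, call two histograms *$K$-close* if

$$K\,|m(r)-m'(r)|\le\min\{m(r),m'(r)\}\quad\text{for every } r.\tag{2}$$

A model is *$K$-stable* at length $n$ if, in each iteration, positions with equal states and $K$-close histograms receive equal next states. The positions may belong to runs on different inputs of length $n$. Only situations that occur in such runs are constrained. A projection margin implies this property.

**Lemma 1 (Margins give stability).** *Let each head use softmax at any temperature, sparsemax, or averaging hard attention. Let $\alpha_h$ list the total weight that head $h$ gives to each state. Suppose that, for each query state, the output before projection is $\Lambda$-Lipschitz in $(\alpha_h)_h$ for the norm $\max_h\|\alpha_h\|_1$. Suppose also that the closed ball of radius $\eta$ around each output that occurs projects to a single codeword. Then the model is $K$-stable for every $K\ge2\Lambda/\eta$.*

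## 3 WHAT THE MISSING CLOCK COSTS

All proofs are in Appendix A.

**Theorem 1 (Self-timed scan).** *For every finite $(V,\circ)$, there is an offset-blind model on the static dyadic mask in which position $i$ outputs $v_i^{\ell(i)}$ at every time $\tau\ge2\ell(i)+5$. The model has $O(|V|^4)$ codewords and is $4$-stable. It repeats one pre-LayerNorm block with a two-layer ReLU network, and its projection margin is at least $1/4$.*

*With sparsemax or averaging hard attention, one set of weights serves every length and every iteration. With softmax, it suffices to multiply the scores by $\ln\bigl(100(\lceil\log_2 n\rceil+1)\bigr)$.*

Associativity is not required. Each token also displays a flag once its answer is final. Taking $V$ to be a transition monoid, the model decides membership of every prefix in any given regular language.

A monoid is *not $\mathcal R$-trivial* if it has elements $u\ne u'$ and $a,b$ with $u\circ a=u'$ and $u'\circ b=u$. In words, some change of state can be undone. Every nontrivial group qualifies, and so does the carry monoid, in which kill and generate overwrite each other. This covers all four scan tasks of Anonymous (2027).

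**Theorem 2 (The factor two is necessary).** *Let $M$ be a finite monoid that is not $\mathcal R$-trivial. If a $K$-stable offset-blind model on the static dyadic mask outputs all prefix products of all inputs in $M^n$ at time $T$, then*

$$T\ge2\lfloor\log_2 n\rfloor-18K-2.$$

*This holds even if the codebook and the weights depend on $n$ and on the iteration.*

**Corollary 1 (Optimal depth).** *Fix such a monoid and any $K\ge4$. The least number of iterations in which a $K$-stable offset-blind model computes its prefix products on the static dyadic mask is $2\log_2 n+O(1)$.*

Some hypothesis on $M$ is needed. In a commutative idempotent monoid, a token can multiply together all the states it sees, and $\lceil\log_2 n\rceil$ iterations suffice.

**Why not open the whole mask?** Now let each position read its entire prefix. Allow scores to depend also on the clipped cell of the offset,

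$$c(\Delta)=\bigl(\min(v_2(\Delta),W),\ \min(\lfloor\log_2\Delta\rfloor,W')\bigr),$$

where $v_2$ counts trailing binary zeros. These are the cells of the language-model bias in Anonymous (2027), used here without rotary embeddings. Histograms now count (cell, state) pairs, including the sentinel's, and Lemma 1 holds with the same proof.

**Theorem 3 (Dense attention needs linear depth).** *Let $P=2^{\max(W,W')}$. A $K$-stable dense causal model with these cells needs at least $(n-P)/((K+1)P)$ iterations to output all prefix parities at length $n$.*

The case $W=W'=0$ is attention without positional encoding. Its support contains the dyadic support, so deleting attention edges reduces the required depth exponentially.

**Why must softmax be rescaled?** A single neighbor has to outweigh about $\log_2 n$ competitors.

**Proposition 1 (Score range).** *Consider an offset-blind softmax model on the static dyadic mask that satisfies the hypotheses of Lemma 1. Suppose that the scores in each head have range at most $\beta$. If the model computes prefix products in a nontrivial monoid at length $n\ge2$, in any number of iterations, then $e^\beta>\eta\lceil\log_2 n\rceil/(2\Lambda)$.*

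The scale $\ln\ln n+O(1)$ in Theorem 1 is therefore also optimal up to an additive constant.

## 4 RELATED WORK

**Scheduled scans.** Recurrence (1) is that of Kogge & Stone (1973). RegularGPT (Chi et al., 2023) and DST share weights across iterations but change the mask. Static exponentially spaced masks appear in LogSparse attention (Li et al., 2019) and PowerAttention (Chen et al., 2025), where they give a full receptive field at logarithmic depth. Theorem 2 shows that exact offset-blind state tracking takes twice the depth needed to cover the prefix.

**Log-depth expressivity.** Liu et al. (2023) simulate automata with length-dependent parameters. Saunshi et al. (2025) use a looped model with position vectors of logarithmic length. The closest uniform result is Theorem 1 of Merrill & Sabharwal (2025). It needs no positional encoding, and it uses dense attention, $8\lceil\log_2 n\rceil+9$ layers, and $\Theta(\log n)$-bit activations that serve as pointers. The exact characterizations of Svete et al. (2026) likewise assume $\Omega(\log n)$ bits per token. Our construction keeps $O(1)$ bits per token between iterations. Theorem 3 explains why it needs a different mask.

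**Anonymous networks.** Finite automata that read capped counts of neighboring states are studied by Pritchard & Vempala (2006) and Emek et al. (2012). Lemma 3 solves a one-way variant of the firing squad problem (Moore, 1964). Work on that problem in directed networks, such as Goldstein & Meyer (2003), assumes bounded degree and distinguishable ports, and we have neither. The symmetry argument in Theorem 2 follows the approach of Angluin (1980).

**Borrowed devices.** Counting keys through the weight left on BOS is from Weiss et al. (2021). The anchor coordinates that handle LayerNorm are from Anonymous (2027). Proposition 1 adapts the dilution argument of Hahn (2020), and Theorem 3 is related to the representational collapse described by Barbero et al. (2024).

## 5 LIMITATIONS AND CONCLUSION

The constant in the codebook size is large, and we do not know whether gradient descent finds such a model. The lower bounds require stability, so they say little when margins shrink quickly with length. Theorem 2 does not cover scores that depend on offsets, and Theorem 3 does not cover rotary embeddings. We have not determined the optimal constant for $\mathcal R$-trivial monoids other than the commutative idempotent ones.

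For all other finite monoids the question is settled. The power-of-two mask contains enough structure for a finite codebook to recover the scan schedule, and recovering it doubles the depth.

## REFERENCES

D. Angluin. Local and global properties in networks of processors. *STOC*, 1980.

Anonymous. Positions on trees, not lines: Exact length generalization via dyadic attention. Submitted to *ICLR*, 2027.

F. Barbero et al. Transformers need glasses! Information over-squashing in language tasks. *NeurIPS*, 2024.

L. Chen et al. PowerAttention: Exponentially scaling of receptive fields for effective sparse attention. arXiv:2503.03588, 2025.

T.-C. Chi, T.-H. Fan, A. Rudnicky, and P. Ramadge. Transformer working memory enables regular language reasoning and natural language length extrapolation. *Findings of EMNLP*, 2023.

Y. Emek, J. Smula, and R. Wattenhofer. Stone age distributed computing. arXiv:1202.1186, 2012.

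D. Goldstein and N. Meyer. The wake up and report problem is time-equivalent to the firing squad synchronization problem. arXiv:cs/0310003, 2003.

M. Hahn. Theoretical limitations of self-attention in neural sequence models. *TACL*, 8, 2020.

P. Kogge and H. Stone. A parallel algorithm for the efficient solution of a general class of recurrence equations. *IEEE Transactions on Computers*, C-22(8), 1973.

M. Leshno, V. Lin, A. Pinkus, and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 6(6), 1993.

S. Li et al. Enhancing the locality and breaking the memory bottleneck of transformer on time series forecasting. *NeurIPS*, 2019.

B. Liu, J. Ash, S. Goel, A. Krishnamurthy, and C. Zhang. Transformers learn shortcuts to automata. *ICLR*, 2023.

W. Merrill and A. Sabharwal. A little depth goes a long way: The expressive power of log-depth transformers. *NeurIPS*, 2025.

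E. F. Moore. The firing squad synchronization problem. In *Sequential Machines: Selected Papers*, 1964.

D. Pritchard and S. Vempala. Symmetric network computation. *SPAA*, 2006.

N. Saunshi et al. Reasoning with latent thoughts: On the power of looped transformers. *ICLR*, 2025.

A. Svete, W. Merrill, R. Cotterell, and A. Sabharwal. Revisiting padded transformer expressivity: Which architectural choices matter and which don't. arXiv:2605.30523, 2026.

G. Weiss, Y. Goldberg, and E. Yahav. Thinking like transformers. *ICML*, 2021.

## A PROOFS

### A.1 MARGINS GIVE STABILITY (LEMMA 1)

Let $m,m'$ be $K$-close, with the same query state. Adding self and BOS to both preserves (2), and the same states are present in both.

Softmax and sparsemax give a key of score $z$ the weight $\psi(z-\theta)$, where $\theta$ normalizes the total. Here $\psi$ is the exponential or the positive part, so it is nondecreasing. Averaging hard attention gives one common weight to the keys of maximal score, and the maximizing states are the same for $m$ and $m'$.

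In each case, for a given head, one of the two histograms has the weakly smaller per-key weight in every state. Say it is $m'$. Then $\alpha'_h(r)\le(1+1/K)\alpha_h(r)$ for all $r$. Both vectors sum to one, so $\|\alpha_h-\alpha'_h\|_1\le2/K$. The outputs are within $2\Lambda/K\le\eta$ of each other and project to the same codeword. □

### A.2 THE NEIGHBORS OF A POSITION

Let $p(i)$ count the ones in the binary expansion of $i$, and let $\rho(i)$ count the occurrences of $10$. For $i\ge1$, define the *tail* and the *gap* by

$$w(i)=i-2^{\ell(i)-1},\qquad g(i)=\ell(i)-\ell(w(i))\ge1.$$

The expansion of $i$ is $10^{g(i)-1}$ followed by that of $w(i)$. Set $g(0)=0$. Bit $-1$ of any number is taken to be $0$.

**Lemma 2 (Neighborhoods).** *Let $i\ge1$, and write $\ell=\ell(i)$, $w=w(i)$, $\lambda=\ell(w)$, and $g=g(i)$.*

*(a) Every neighbor has at least $p(i)-1$ ones. Those with exactly $p(i)-1$ form the set $E(i)$ of numbers obtained by erasing one set bit of $i$. Exactly $\rho(i)$ neighbors have $p(i)$ ones.*

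*(b) For $0\le t<\ell$, the only neighbor that differs from $i$ in bit $t$ and agrees with it in bit $t-1$ is $i-2^t$.*

*(c) The set $N(i)$ consists of the following positions.*

- *There are $\lambda$ peers, of level $\ell$ and gap at least $g$. Their tails run through $N(w)$.*
- *There are $g-1$ middle neighbors, of level $\ell-1$. If $g\ge2$, one of them is $2^{\ell-2}+w$, with tail $w$ and gap $g-1$. The others have gap $1$.*
- *The remaining neighbor is $w$.*

*(d) $\rho(i)=\rho(w)$ if $g=1$, and $\rho(i)=\rho(w)+1$ otherwise.*

*Proof.* Let $k+d$ be the lowest set bit of $i$ at or above $k$. Subtracting $2^k$ rewrites $10^d$ as $01^d$ in bits $k+d,\dots,k$. This changes $p$ by $d-1$, which gives (a). The changed bits form an interval starting at $k$, which gives (b).

For (c), write $i-2^k=2^{\ell-1}+(w-2^k)$ when $k<\lambda$. When $\lambda\le k\le\ell-2$, write $i-2^k=(2^{\ell-1}-2^k)+w$. This number begins with $11$ if $k<\ell-2$. Part (d) is read off the expansion of $i$. □

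If $g\ge2$, we call $w$ the *far* neighbor of $i$. All other neighbors are *near*, including $w$ when $g=1$. Near neighbors have level $\ell$ or $\ell-1$.

### A.3 SYNCHRONIZING EACH LEVEL

A *counting rule* has a finite state set and updates a position from its own state and the capped counts $\min(m(r),4)$. These also determine, up to the same cap, the number of neighbors in any given set of states. A counting rule is $4$-stable, since $4$-close histograms have equal capped counts.

**Lemma 3 (Synchronization).** *There is a counting rule under which each position $i$ becomes ready at time exactly $\ell(i)+3$. At that time it displays the record*

$$\bigl(\ell(i)\bmod2,\ \gamma(i),\ x_i\bigr),\qquad\gamma(i)=\min(g(i),3).$$

*Proof.* We use three persistent flags: *reached*, *counted*, and *ready*.

**Reached.** A position becomes reached if it has no neighbors or if some neighbor is reached. By Lemma 2(a), this happens at time $p(i)+1$.

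**Counted.** One iteration later, at time $p(i)+2$, the position becomes counted. It stores $\rho(i)\bmod5$ and, if $i\ge1$,

$$D(i)=\max_{j\in E(i)}\rho(j)-\rho(i).$$

We must show that it can compute these. Pad the expansion of $i$ with a $0$ on the left and a $1$ on the right. The padded string has $\rho(i)+1$ runs of ones. Erasing a set bit that is adjacent to $e\in\{0,1,2\}$ ones changes this number by $e-1$. So $D(i)+1$ is the largest such $e$ over the set bits of $i$.

Erasure creates no adjacent ones. If $p(i)\ge4$, some erasure spares a maximizing bit and both digits beside it. Hence

$$D(i)=\max_{j\in E(i)}D(j)\qquad\text{if }p(i)\ge4.\tag{3}$$

Position $0$ stores $\rho=0$. For $i\ge1$, consider the states at time $p(i)+1$. The counted neighbors are exactly $E(i)$. Their values of $\rho$ lie among three consecutive integers, so the stored residues determine the residue $\mu$ of the maximum. Exactly $\rho(i)$ neighbors are reached but not counted.

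If this number is below $4$, the position knows $\rho(i)$. It recovers $D(i)\in\{-1,0,1\}$ from $D(i)\equiv\mu-\rho(i)\pmod5$. Otherwise $p(i)\ge\rho(i)\ge4$. It then obtains $D(i)$ from (3) and uses $\rho(i)\equiv\mu-D(i)\pmod5$.

**Ready.** Position $0$ becomes ready one iteration after it is counted, at time $3$. For $i\ge1$ we use induction on $i$ and the notation of Lemma 2.

By Lemma 2(c), the first neighbor to become ready is $w$ alone, at time $\lambda+3$. Both $i$ and $w$ are counted by then, since $p(i)\le\lambda+1$. Position $i$ reads the record of $w$ and compares the two residues of $\rho$. By Lemma 2(d), this tells it whether $g=1$.

If $g=1$, it becomes ready at once, at time $\lambda+4=\ell+3$. If $g\ge2$, it waits until it sees at least two ready neighbors. The middle neighbors become ready at time $\ell+2$, so $i$ does so at time $\ell+3$. In both cases $i$ becomes ready exactly $g$ iterations after $w$. Counting these iterations modulo $2$, and also up to $3$, gives its record. □

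### A.4 THE SCAN AS A COUNTING RULE (THEOREM 1, FIRST PART)

**Cores.** Define the address symbols

$$\sigma_i^t=\begin{cases}*,&t<0,\\ \text{bit } t\text{ of } i,&0\le t\le\ell(i)-2,\\ \top,&t=\ell(i)-1\ge0,\\ \bot,&t\ge\ell(i).\end{cases}$$

Reading $\top$ as $1$ and both $*$ and $\bot$ as $0$ recovers bit $t$ of $i$. Put $v_i^t=x_i$ for $t<0$. At time $\tau$, the *local time* of $i$ is $t=\tau-\ell(i)-5$. We maintain two invariants.

**(I)** From time $\ell(i)+4$ onward, that is, for $t\ge-1$, position $i$ displays the *core*

$$C_i=\bigl(\ell(i)\bmod2,\ \gamma(i);\ \ \sigma_i^t,\sigma_i^{t-1},\sigma_i^{t-2};\ \ v_i^t,v_i^{t-1}\bigr).$$

**(II)** If $g(i)\ge2$, then from time $\ell(w(i))+4$ onward, position $i$ also displays a *shadow*, equal to the current core of $w(i)$.

The number $t$ is not stored. At $t=-1$ the core is a function of the record, so $i$ can create it on time. In the iteration in which $w(i)$ creates its core, position $i$ reads the record of $w(i)$ and learns whether $g(i)\ge2$. The shadow can therefore be created on time as well.

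Let $H_i$ be the multiset of cores of $N(i)$, with the core of the far neighbor, if there is one, **counted twice**. All neighbors of $i$ have cores whenever $i$ does, since their levels are at most $\ell(i)$.

**Lemma 4 (One step).** *There is a function $F$, independent of $i$ and $\tau$ and using only multiplicities capped at $4$, with the following property. If the cores satisfy (I) at time $\tau$, then $F(C_i,H_i)$ is the core required at time $\tau+1$. Adding copies of $C_i$ to $H_i$ does not change this value.*

*Proof.* We need $\sigma_i^{t+1}$ and $v_i^{t+1}$, since the other entries are copied or shifted. If $\gamma(i)=0$, then $i=0$, the new symbol is $\bot$, and the value is unchanged. Now let $i\ge1$ and use the notation of Lemma 2.

Each of the two entries is obtained by applying a test to the cores in $H_i$. Among the cores that pass, $F$ selects the one of odd multiplicity. If there is none, it selects the only one present.

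Suppose exactly one near neighbor passes, with core $C$. The passing multiset is then $\{C\}$ or $\{C,C_w,C_w\}$. In both cases $F$ selects $C$, even if $C=C_w$. If only the far neighbor passes, $F$ selects $C_w$. No multiplicity above $3$ is involved.

**The next address symbol.** A core passes the first test if its level parity is opposite to that of $i$ and, when $\gamma(i)=3$, its own $\gamma$ is at least $2$. By Lemma 2(c), exactly one near neighbor $f$ passes. It is $w$ if $g=1$, and $2^{\ell-2}+w$ otherwise.

In both cases $f$ has level $\ell-1$ and agrees with $i$ in all bits below $\ell-2$. Its local time is $t+1\ge0$, so its first symbol is $\sigma_f^{t+1}\ne *$. There are three cases.

- If $\sigma_f^{t+1}\in\{0,1\}$, then $\sigma_i^{t+1}$ is the same symbol.
- If $\sigma_f^{t+1}=\top$, then $t+1=\ell-2$. So $\sigma_i^{t+1}$ is $1$ if $\gamma(i)=1$, and $0$ otherwise.
- If $\sigma_f^{t+1}=\bot$, then $t+1\ge\ell-1$. So $\sigma_i^{t+1}$ is $\bot$ if $\sigma_i^t\in\{\top,\bot\}$, and $\top$ otherwise.

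**The next value.** If $\sigma_i^t\in\{*,\bot\}$, the value is unchanged. Otherwise $0\le t<\ell$, and we need $v_{i-2^t}^t$.

From a core with the same level parity as $i$, extract the first two symbols and the first value. From a core of opposite parity, extract the last two symbols and the second value. For a near neighbor $j$, the result is $(\sigma_j^t,\sigma_j^{t-1},v_j^t)$ in both cases. A core passes the second test if, read as bits, its first extracted symbol differs from $\sigma_i^t$ and its second equals $\sigma_i^{t-1}$.

If $i-2^t$ is near, Lemma 2(b) shows that it is the only near neighbor that passes. The selected core then supplies $v_{i-2^t}^t$.

Otherwise $t=\ell-1$ and $g\ge2$, and by Lemma 2(b) no near neighbor passes. The local time of $w$ is $t+g=\lambda+2g-1\ge\lambda+3$. All three of its symbols are therefore $\bot$, and both of its values equal $v_w^\lambda=v_w^t$. Bits $t$ and $t-1$ of $i$ are $1$ and $0$. So $w$ passes whatever its parity, and it supplies the required value.

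In either case $F$ applies (1). Finally, $C_i$ itself fails both tests, so extra copies of it have no effect. □

**Maintaining the invariants.** Assume (I) and (II) at time $\tau$. Position $i$ obtains $H_i$ by adding its own shadow, if it has one, to the cores of its neighbors. Applying $F$ preserves (I).

For (II), let $g\ge2$ and $\tau\ge\lambda+4$. Lemma 2(c) identifies the shadows displayed by the neighbors of $i$.

- Each peer has gap at least $2$ and a tail of level at most $\lambda$, so its shadow already exists. Together the peers display the core of each member of $N(w)$ once.
- The neighbor $w$ displays a shadow exactly when it has a far neighbor. That shadow is a second copy of the core of this far neighbor.
- Among the middle neighbors, only $2^{\ell-2}+w$ can display a shadow, and that shadow is $C_w$.

The shadows seen by $i$ thus form $H_w$, possibly with one extra copy of $C_w$. Position $i$ applies $F$ to its own shadow and this multiset. By Lemma 4 it obtains the next core of $w$, which preserves (II). In particular, shadows never need shadows of their own.

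**Readout and size.** The output is the first value in the core. At times $\tau\ge2\ell(i)+5$ we have $t\ge\ell(i)$, so this value is $v_i^{\ell(i)}$. The symbol $\sigma_i^t=\bot$ marks completion. The separate copy of $x_i$ is discarded when the core is created. A state then holds at most four elements of $V$ and a bounded number of other bits. Transitions not specified above are set arbitrarily. □

### A.5 REALIZING A COUNTING RULE (THEOREM 1, SECOND PART)

Let $Q$ be the state set. A codeword consists of a one-hot vector over $Q\cup\{\mathrm{BOS}\}$, two anchor coordinates equal to $0$ and $1$, and a zero buffer indexed by $Q$. All codewords have the same mean and variance. We may therefore parameterize the normalization before attention, and the one at the end of the loop, to fix every codeword.

**Counting.** Use one head for each $r\in Q$. It gives score $1$ to BOS and to keys in state $r$, and score $0$ to other keys. Its value is $1$ at BOS and $0$ elsewhere. Let $c$ count the keys in state $r$, including the query itself.

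Averaging hard attention writes $1/(c+1)$ into buffer coordinate $r$. So does sparsemax, whose threshold is $1-1/(c+1)\ge0$. With softmax and scores multiplied by $\beta$, the result differs from $1/(c+1)$ by at most $(\ell(i)+1)e^{-\beta}$. For the stated multiplier this is at most $1/100$.

The closed $1/100$-neighborhoods of the points $1,\frac12,\frac13,\frac14,\frac15$ and of the interval $[0,\frac16]$ are pairwise disjoint. They determine $\min(c,5)$ and hence, given the query state, $\min(m(r),4)$. The post-attention vectors thus lie in finitely many disjoint compact sets. Each set has one prescribed next codeword.

**Updating.** LayerNorm with unit gain is continuous on these sets. It is also injective there: vectors with equal images differ by a positive scaling and a shift, and the anchors exclude both. The required residual increment is consequently a continuous function of the normalized vector, on a compact domain.

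Two-layer ReLU networks approximate every continuous function on a compact subset of Euclidean space uniformly (Leshno et al., 1993). Choose one accurate enough that the output, after the loop normalization, is within $1/4$ of the prescribed codeword. Distinct codewords are $\sqrt2$ apart, so projection is correct with margin $1/4$. □

### A.6 HIDING ONE TOKEN (THEOREM 2)

Put $R=6K$ and $L=\lfloor\log_2 n\rfloor-1$. We must prove $T\ge2L-3R$, so we may assume $L>R$. Set

$$j=2^L-1,\qquad i=j+2^{L-R}-1<n,\qquad\tau_0=\max(0,L-2R).$$

**A balanced input.** Take $u\ne u'$ with $u\circ a=u'$ and $u'\circ b=u$, and let $e$ be the identity. Put $x_0=u$. Label positions $1,\dots,j-1$ by repeating the word

$$a\,b\,a\,b\,a\,b\,e\,e\,e,$$

and use the labels as inputs. We treat $a,b,e$ as three distinct labels even if they coincide in $M$.

Within one period, each residue class modulo $3$ carries each label once. Six consecutive powers of two run through the six units modulo $9$. Subtracting them from any $h$ covers the two classes modulo $3$ that do not contain $h$. This gives the following balance property.

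> **(B)** If the positions $h-2^k$ lie in $[1,j-1]$ for six consecutive exponents $k$, then they carry each label exactly twice.

The product $x_0\circ\cdots\circ x_{j-1}$ is $u$ or $u'$. In the first run, label $j$ by $e$. In the second, label it by $a$ if that product is $u$, and by $b$ otherwise. In both runs, all later inputs are $e$. The correct outputs at $i$ differ.

**Positions with many ones look alike.** Call $h\le j$ *deep at time $\tau$* if $p(h)\ge R+\tau$. We claim that, for each $\tau\le\tau_0$, the state of a deep position is a function of its label, and that this function is the same in both runs. This holds at time $0$.

Let $\tau<\tau_0$, and consider the positions that are deep at time $\tau+1$. Their levels lie in $[R+\tau+1,L]$. By Lemma 2(a), their neighbors are deep at time $\tau$, and these neighbors lie in $[1,j-1]$.

Take two such positions, in either run, with the same label and with levels in $\{\ell,\ell+1\}$, where $\ell\ge R$. By (B), each sees every label between $2\lfloor\ell/6\rfloor$ and $2\lfloor\ell/6\rfloor+2$ times. Since $\lfloor\ell/6\rfloor\ge K$, their label histograms are $K$-close. Merging labels that share a state preserves (2). Stability therefore gives the two positions the same next state.

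It remains to connect different levels. The range $R+\tau+2\le\ell\le L$ is nonempty because $\tau<L-2R$. For each $\ell$ in this range, the six positions $2^\ell-1-2^k$ with $0\le k<6$ have level $\ell$ and are deep at time $\tau+1$. By (B), they carry all three labels. Chaining through these positions proves the claim at time $\tau+1$.

**The changed token is invisible.** We next claim that, for $\tau\le\tau_0$, the two runs agree on $[0,i]\setminus\{j\}$. This holds at time $0$.

For the step from $\tau<\tau_0$, only the positions that have $j$ as a neighbor need an argument. These are $h=j+2^s$ with $s<L-R$. For $s<k\le s+R$, the neighbor

$$h-2^k=j-(2^k-2^s)$$

is obtained by erasing $k-s\le R$ ones from $j$. It has at least $L-R\ge R+\tau$ ones, so it is deep. By (B), these $R$ neighbors carry each label $2K$ times.

Position $j$ is deep too. In either run, its state is therefore held by at least $2K$ other neighbors of $h$. The two histograms of $h$ differ at most by moving one unit between two such states, so they are $K$-close. Stability proves the claim.

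**The remaining distance.** At time $\tau_0$, the runs differ on $[0,i]$ at most at $j$. Each later iteration carries a difference across at most one power-of-two offset. A sum of $d$ powers of two has at most $d$ ones, while $i-j$ has $L-R$ ones. The states at $i$ therefore agree at all times before $\tau_0+L-R$. Correctness requires $T\ge\tau_0+L-R\ge2L-3R$. □

### A.7 DENSE ATTENTION (THEOREM 3)

We have $c(\Delta+P)=c(\Delta)$ for all $\Delta\ge P$. Take the input that is $1$ exactly at the multiples of $P$. Prefix parities at positions $P$ apart then differ.

Put $n_\tau=\tau(K+1)P$. We claim that, at time $\tau$, positions $h$ and $h+P$ have equal states whenever $n_\tau\le h<n-P$. This holds at time $0$.

Let $n_{\tau+1}\le i<n-P$, and compare the histograms of $i$ and $i+P$ at time $\tau$. Pair each key $h\ge n_\tau$ of $i$ with the key $h+P$ of $i+P$. Pair each key $h<n_\tau$, and the sentinel, with itself. Paired keys have equal states and equal cells.

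The unpaired keys of $i+P$ are the positions $h\in[n_\tau,n_\tau+P)$. Each has the same state and cell as the $K$ keys $h,h+P,\dots,h+(K-1)P$ of $i$, whose offsets all exceed $P$. These groups of $K$ keys are disjoint. The two histograms are thus $K$-close, and stability proves the claim.

Correctness at time $T$ now forces $n_T\ge n-P$. □

### A.8 SCORE RANGE (PROPOSITION 1)

Compare the all-identity input with one that has a nonidentity element at position $n-2$. The correct outputs at $n-1$ differ. Positions before $n-2$ have the same states in both runs at all times.

Suppose that position $n-1$ also has the same state in both runs at time $\tau$. In every head and in either run, the key $n-2$ has weight at most $\varepsilon=e^\beta/\lceil\log_2 n\rceil$. The relative weights of the other keys are the same in the two runs. Hence $\|\alpha_h-\alpha'_h\|_1\le2\varepsilon$.

If $2\Lambda\varepsilon\le\eta$, the states at $n-1$ agree at time $\tau+1$, and by induction at all times. Correctness therefore requires $2\Lambda\varepsilon>\eta$. □
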